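# Exact Detection Boundaries for Convex Hypotheses against Vapnik–Chervonenkis Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is observed in Gaussian white noise. The null hypothesis is an arbitrary convex set of square integrable functions, for instance all monotone or all concave ones, and the alternative is an arbitrary family of bounded Vapnik–Chervonenkis dimension. We show that, for error probabilities tending to zero, the whole hypothesis can be tested with $1+o(1)$ times the sample size that suffices for its hardest single element. Up to the same factor, this sample size is given by a covering formula. Neither convexity nor the dimension bound can be dropped. The proof combines a complete class theorem for multiscale tests at small levels with a construction of side information that can be reproduced from the data. The optimal tests are shown to exist; no efficient algorithm is claimed.

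**Keywords and phrases.** complete class, convex hypothesis, exact constant, least favourable parameter, multiscale test, sample splitting.

**AMS subject classification.** 62G10; Secondary: 62C07, 62C20.

## 1 Introduction

A qualitative hypothesis such as monotonicity contains a vast set of functions, and a valid test has to keep its level at all of them. Dümbgen and Spokoiny (1999) found that this need not cost anything. Their multiscale tests of non-positivity and monotonicity against Lipschitz alternatives attain, including the constant, a lower bound that uses only the null function $f=0$. In contrast, Juditsky and Nemirovski (2002) showed that with separation in $L^2$ such hypotheses are far harder to test than any one of their elements. This raises two questions. When is a qualitative hypothesis no harder than its hardest element? And what is the exact detection boundary then?

We answer both questions for all convex hypotheses and all alternatives of bounded combinatorial dimension. Let $(\mathcal X,\nu)$ be a $\sigma$-finite measure space such that $L^2=L^2(\nu)$ is separable, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. An observation with sample size $n>0$ is the process

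$$Y(\psi)=n^{1/2}\langle f,\psi\rangle+W(\psi),\qquad \psi\in L^2,$$

where $W$ is centered Gaussian with covariance $\langle\cdot,\cdot\rangle$. Tests may be randomized. We test a convex set $\mathcal H_o\subset L^2$ against a family $\mathcal G\subset L^2$, both nonempty.

We write $\dim\mathcal G\le V$ if the subgraphs $\{(x,y):y<g(x)\}$, $g\in\mathcal G$, shatter no set of $V+1$ points. This property is inherited by $a(\mathcal G-f)$ for $a>0$ and $f\in L^2$. Examples are splines of bounded degree with a bounded number of free knots, and multiples of indicators of boxes or ellipsoids in $\mathbf R^d$. The first example includes all shifted and rescaled copies of the optimal test signals of Dümbgen and Spokoiny for monotonicity and concavity. An entire Hölder ball is not an example. We impose no smoothness or entropy condition on $\mathcal H_o$, and no symmetry or norm bound on $\mathcal G$.

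The detection boundary turns out to be governed by

$$\kappa(n;\mathcal H_o,\mathcal G):=\sup_{f\in\mathcal H_o}\ \inf_{\mathcal G=\bigcup_j\mathcal G_j}\ \sum_j\exp\Big(-\frac n2\operatorname{dist}(f,\operatorname{conv}\mathcal G_j)^2\Big),\tag{1.1}$$

where the infimum runs over countable covers. Note the order of the operations: the cover may depend on $f$, although the test may not.

Exact constants have been obtained for many particular problems; see Lepski and Tsybakov (2000), Chan and Walther (2013), König, Munk and Werner (2020) and Datta and Sen (2021). General results are less precise. For a simple hypothesis, Addario-Berry et al. (2010) bound the order of the critical signal strength for classes of sets, and Abdalla, Paouris and Vershynin (2026) study the geometry of general alternatives. Baraud, Huet and Laurent (2005) and Blanchard, Carpentier and Gutzeit (2018) give separation rates for convex hypotheses. If both hypotheses are convex, a closest pair of points is least favourable (Burnashev 1979). Goldenshluger, Juditsky and Nemirovski (2015) treat unions of convex sets, losing a factor that grows with the logarithm of their number. We know of no earlier exact result for an arbitrary convex hypothesis against a general nonconvex family.

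The inner infimum in (1.1) resembles the expectation threshold of Kahn and Kalai (2007). For monotone events, Balogh et al. (2024) and Shangguan (2026) use bounded Vapnik–Chervonenkis dimension to tighten the comparison with that threshold. Mossel et al. (2023) relate such thresholds to the recovery of planted subgraphs.

Section 2 shows that any test of a simple hypothesis with a small level is nearly dominated on $\mathcal G$ by a multiscale test. Section 3 contains the main results, the reduction of $\mathcal H_o$ to its elements and the resulting boundary. An example and counterexamples follow in Section 4. The proofs are collected in Section 5. Their central ingredient, Theorem 5.4, says that almost everything the data reveal about a signal from $\mathcal G$ is captured by a summary which hardly depends on the noise.

Throughout, $C$ denotes positive constants that depend only on $V$.

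## 2 Multiscale tests of a simple hypothesis

By shifting and rescaling we may take the hypothesis to be $\{0\}$ and $n=1$. A *multiscale test* is a countable family $\mathcal T$ of pairs $(\psi,c)$, each consisting of a test signal with $\|\psi\|=1$ and a critical value $c>0$. A pair is *significant* if $Y(\psi)>c$, and the test rejects if some pair is significant. The level is at most the *weight*

$$\sum_{(\psi,c)\in\mathcal T}e^{-c^2/2}.$$

Call a pair *genuine for $g$* if

$$\langle g,\psi\rangle\ge c-\log c\qquad\text{and}\qquad\|\psi\,1\{\psi g\le0\}\|\le1/c .$$

For large $c$ this means that the signal accounts for almost all of the critical value, and that $\psi$ is concentrated where it has the sign of $g$. We say that $\mathcal T$ *locates* $g$ if some pair is both significant and genuine for $g$.

**Theorem 2.1** *Let $\dim\mathcal G\le V$ and $0<\alpha<1$. For every test $\phi$ with $\mathbb E_0\phi\le\alpha$ there is a multiscale test $\mathcal T$ of weight at most $\alpha$ such that*

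$$\mathbb E_g\big(\phi\,1\{\mathcal T\text{ does not locate }g\}\big)\le C\,D(\alpha)\qquad\text{for all }g\in\mathcal G,$$

*where $D(\alpha):=(\log(e/\alpha))^{-1/2}\log\log(e^e/\alpha)$.*

**Completeness.** Since $D(\alpha)\to0$ as $\alpha\to0$, multiscale tests form an asymptotically complete class. The comparison holds at every alternative simultaneously, whatever optimality criterion led to $\phi$. The test signals are truncated members of $\mathcal G$.

## 3 Testing convex hypotheses

### 3.1 Reduction to single null functions

By randomization, an observation with sample size $n_1+n_2$ can be split into independent observations $Y'$ and $Y''$ with sample sizes $n_1$ and $n_2$. A *split test*, in the spirit of Cox (1975), uses $Y'$ to choose a unit vector $\widehat\psi$, possibly at random. It rejects if

$$n_2^{-1/2}\,Y''(\widehat\psi)>\sup_{f\in\mathcal H_o}\langle f,\widehat\psi\rangle+r,\tag{3.1}$$

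where $r>0$ is fixed. Its level on all of $\mathcal H_o$ is at most $\exp(-n_2r^2/2)$.

**Theorem 3.1** *Let $\mathcal H_o$ be convex, $\dim\mathcal G\le V$, $0<\epsilon<1$ and $0<\alpha\le\exp(-C\epsilon^{-53})$. Suppose that for each $f\in\mathcal H_o$ there is a test $\phi_f$ with sample size $n$ such that*

$$\mathbb E_f\phi_f\le\alpha\qquad\text{and}\qquad\inf_{g\in\mathcal G}\mathbb E_g\phi_f\ge1/2 .$$

*Then there is one test $\phi$ with sample size $(1+\epsilon)n$ such that*

$$\sup_{f\in\mathcal H_o}\mathbb E_f\phi\le\alpha^{\epsilon/64}\le\epsilon\qquad\text{and}\qquad\inf_{g\in\mathcal G}\mathbb E_g\phi\ge1-\epsilon .$$

*If $\mathcal G$ is totally bounded in $L^2$, then $\phi$ may be chosen as a split test.*

The condition on $\alpha$ involves only $V$ and $\epsilon$. It does not involve $\mathcal H_o$, the number of alternatives or the number of scales at which they live. We have not tried to optimize the exponent.

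**Identifying a violation.** If $\mathcal H_o$ is a cone, then (3.1) can hold only if $\langle f,\widehat\psi\rangle\le0$ on $\mathcal H_o$. This is the requirement which Dümbgen and Spokoiny place on their test signals. A split test that rejects therefore names one linear inequality which is implied by the hypothesis and contradicted by the data.

### 3.2 The detection boundary

A sequence of tests is *consistent* if its maximal error probabilities of both kinds tend to zero.

**Theorem 3.2** *For $n=1,2,\ldots$ let $\mathcal H_n$ be convex and $\dim\mathcal G_n\le V$.*

**(a)** *If $\kappa(n;\mathcal H_n,\mathcal G_n)\to0$, then there are consistent tests of $\mathcal H_n$ against $\mathcal G_n$ with sample size $(1+o(1))n$.*

**(b)** *Suppose that there are tests with sample size $n$ whose level on $\mathcal H_n$ tends to zero and whose minimal power on $\mathcal G_n$ stays bounded away from zero. Then $\kappa(tn;\mathcal H_n,\mathcal G_n)\to0$ for every $t>1$.*

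**Least favourable parameters.** Minimax theory generally calls for a prior on each of the two hypotheses. In the present setting a point mass on the null side always gives the exact first-order boundary. Moment matching and other uses of null mixtures cannot improve the constant.

## 4 Examples and limitations

**A bump next to a dip.** Let $\mathcal X=[0,1]$ and $\mathcal H_o=\{f\le0\}$. Let $e_1,\dots,e_{2N}$ be the normalized indicators of $2N$ consecutive intervals of equal length. Define $\mathcal G=\{g_1,\dots,g_N\}$ by

$$n^{1/2}g_i=a\,e_{2i}-b\,e_{2i-1},$$

where $a,b\ge0$ and $N\to\infty$ depend on $n$.

For $f\le0$ put $u_i=-n^{1/2}\langle f,e_{2i-1}\rangle$, and relabel so that $u_1\ge u_2\ge\dots\ge0$. Then

$$n\|g_i-f\|^2\ge a^2+b^2-2bu_i+iu_i^2\ge a^2+b^2(1-1/i).$$

The cover by singletons gives, for every integer $j\geq 1$,

$$\kappa(n)\le je^{-a^2/2}+N\exp\big(-(1-1/j)(a^2+b^2)/2\big).$$

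Conversely, $f=-n^{-1/2}be_1$ gives $\kappa(tn)\ge e^{-ta^2/2}$, while $f=0$ gives

$$\kappa(tn)\ge\min_{1\le j\le N}\,(N/j)\exp\big(-t(a^2+b^2)/(2j)\big).$$

This minimum is at least $N^{-1/N}\ge1/2$ if $t(a^2+b^2)\le2\log N$.

Thus the boundary is described by $a\to\infty$ and $a^2+b^2\sim2\log N$. A test that is monotone in the data, such as the non-positivity test of Dümbgen and Spokoiny, does no better than in the case $b=0$. It requires $a^2\ge(2-o(1))\log N$. An optimal test lets the dip, which is compatible with the hypothesis, show where the bump is.

**Convexity cannot be dropped.** In $\mathbf R^N$ let $\mathcal H_o=\{ae_1,\dots,ae_N\}$ and $\mathcal G=\{0\}$, with $a^4=\log N$. Each null point can be tested consistently at $n=1$ as $N\to\infty$. But the uniform mixture on $\mathcal H_o$ has $\chi^2$-divergence $(e^{na^2}-1)/N$ from $\mathbb P_0$, which tends to zero for every fixed $n$.

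**The dimension bound cannot be dropped.** Let $\mu=N^{-1/6}$ and $\mathcal H_o=[-\mu,\mu]^N$. Let $\mathcal G$ consist of the vectors in $\{0,\pm2\mu\}^N$ with at least $N/8$ nonzero entries. Since $\|g-f\|^2\ge N^{2/3}/8$, the $\chi^2$-test of any fixed $f\in\mathcal H_o$ is consistent at $n=1$.

Now match moments, as Juditsky and Nemirovski (2002) do. Under the hypothesis take independent uniform entries $\pm\mu$. Under the alternative take independent entries $-2\mu,0,2\mu$ with probabilities $1/8,3/4,1/8$; this prior gives $\mathcal G$ probability tending to one. The first three moments agree, so the Hermite expansion gives a $\chi^2$-divergence $O(\mu^8)$ per coordinate for fixed $n$. As $N\mu^8\to0$, no fixed sample size permits consistent testing.

**Scope.** Our results concern Gaussian noise and small error probabilities. They do not give the limiting power on the boundary. The first stage of the split test comes from a minimax argument, and its efficient computation is open.

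## 5 Proofs

For $G\ge0$ let $[g]_G:=\operatorname{sign}(g)\min(|g|,G)$. A *$\delta$-net* of a set is a maximal subset with pairwise distances greater than $\delta$. There is $w=w(V)\ge1$ such that, for all $0\le G\in L^2$ and $\delta>0$,

$$\text{every $\delta$-net of }\{[g]_G:g\in\mathcal G\}\text{ has at most }(2+\|G\|/\delta)^w\text{ elements.}\tag{5.1}$$

Indeed, on $\{G>0\}$ the functions $[g]_G/G$ take values in $[-1,1]$ and have dimension at most $V$. The $L^2(Q)$-covering numbers of such a class at radius $u<1$ are at most $Cu^{-2V}$ for every probability measure $Q$ (van der Vaart and Wellner 1996, Theorem 2.6.7). Take $dQ=G^2d\nu/\|G\|^2$.

### 5.1 The complete class theorem

We bound a mixture likelihood ratio by factoring out the part that two alternatives have in common. Related truncations are familiar from Gaussian multiplicative chaos (Berestycki 2017).

**Proof of Theorem 2.1.** We may assume that $\ell:=\log(1/\alpha)$ exceeds a large constant, since otherwise the bound is trivial. Numerical inequalities below are meant for such $\ell$. Put

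$$m:=\lceil\ell/4\rceil,\qquad\lambda:=1/(\alpha\ell),\qquad K:=32(2w+5).$$

Let $\Lambda_h:=\exp(Y(h)-\|h\|^2/2)=d\mathbb P_h/d\mathbb P_0$. Under $\mathbb P_g$ we write $W(\psi)=Y(\psi)-\langle g,\psi\rangle$. A direct calculation gives

$$\mathbb E_g(\Lambda_h/\Lambda_b)=\exp\langle g-b,h-b\rangle.\tag{5.2}$$

*Step 1: Replacing $\phi$ by a likelihood ratio.* Let $(g_i)$ be a dense sequence in $\mathcal G$, and $L^0=0$, $G^0=0$. Let $p_i$ be the least $p\ge0$ such that

$$\mathbb E_{g_i}\big(\phi\,1\{L^{i-1}+p\Lambda_{g_i}<\lambda\}\big)\le1/\ell\quad\text{or}\quad\langle|g_i|,G^{i-1}+p|g_i|\rangle\ge e^m/2 .$$

It exists because the expectation is right-continuous in $p$ and decreases to zero. Set $L^i=L^{i-1}+p_i\Lambda_{g_i}$ and $G^i=G^{i-1}+p_i|g_i|$.

Both conditions fail for $p<p_i$. Integrating over these $p$ shows that step $i$ increases $\mathbb E_0(\phi\min(L^i,\lambda))$ by at least $p_i/\ell$, and increases $\|G^i\|^2$ by at most $e^mp_i$. The first quantity never exceeds $\alpha\lambda=1/\ell$. Hence $\pi:=\sum_ip_i\delta_{g_i}$ has mass at most one.

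Put $L:=\sum_h\pi(h)\Lambda_h$ and $G:=\sum_h\pi(h)|h|$. Then $\|G\|^2\le e^m$. By monotonicity and continuity in $g$, every $g\in\mathcal G$ satisfies

$$\mathbb E_g(\phi\,1\{L<\lambda\})\le1/\ell\qquad\text{or}\qquad\langle|g|,G\rangle\ge e^m/2.\tag{5.3}$$

*Step 2: Irregular alternatives.* For integers $s\ge m$ let $G_s:=e^sG$ and $g^{(s)}:=[g]_{G_s}$. Let $s(g)$ be the largest $s\ge m$ with $\|g^{(s)}\|^2>Ks$. If there is none, put $s(g)=0$ and call $g$ *regular*.

On $\{G_r<|g|\le G_{r+1}\}$ we have $|g|G\le e^{1-r}(g^{(r)})^2$. Therefore, if $s\ge m$ and $s>s(g)$,

$$\langle|g-g^{(s)}|,G\rangle\le\sum_{r\ge s}Kre^{1-r}\le e^{-s/2}.\tag{5.4}$$

Splitting $g$ into $g^{(4s)}$ and the remainder gives

$$|\langle g,v\rangle|\le2(Ks)^{1/2}\|v\|+2e^{-s}\quad\text{if }s\ge\max(m,s(g))\text{ and }|v|\le2G_s.\tag{5.5}$$

For regular $g$, (5.4) yields $\langle|g|,G\rangle\le(Km)^{1/2}e^{m/2}+1<e^m/2$. So the first option in (5.3) holds for such $g$.

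For $s\ge m$ let $\mathcal N_s$ be a $(1/s)$-net of $\{g^{(s)}:s(g)=s\}$, and let $\mathcal N=\bigcup_s\mathcal N_s$. By (5.1), $\#\mathcal N_s\le e^{2ws}$. Each $b\in\mathcal N_s$ has $Ks<\|b\|^2\le K(s+1)$. Consequently

$$\sum_{b\in\mathcal N}e^{-\|b\|^2/32}\le\sum_{s\ge m}e^{-5s}\le\alpha/2.\tag{5.6}$$

For $s(g)=s>0$ choose $b(g)\in\mathcal N_s$ within $1/s$ of $g^{(s)}$. Since $\langle g,g^{(s)}\rangle\ge\|g^{(s)}\|^2$, inequality (5.5) implies

$$\langle g,b(g)\rangle\ge\|b(g)\|^2-1.\tag{5.7}$$

Include in $\mathcal T$ all pairs $(b/\|b\|,\|b\|/2)$ with $b\in\mathcal N$. Their weight is at most $\alpha/2$. For $b=b(g)$ we have $|b|\le|b-g^{(s)}|$ on $\{bg\le0\}$. Together with (5.7) this shows that the pair of $b$ is genuine for $g$. It is significant unless $W(b)\le-\|b\|^2/4$, which has probability at most $\alpha/2$. This settles irregular $g$.

*Step 3: Test signals for regular alternatives.* From now on $k$ ranges over $2m,4m,8m,\ldots$, so that $\sum_k1/k=1/m$. For regular $g$, call an atom $h$ of $\pi$ a *$k$-partner* of $g$ if

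$$k/2<\langle g,h\rangle\le k,\qquad s(h)<k,\qquad\langle|g-g^{(4k)}|,|h|\rangle\le1 .$$

With $u:=g^{(4k)}$, define the *core* of this pair as

$$a:=[u]_{k|h|}=[g]_{E_h},\qquad E_h:=\min(G_{4k},k|h|).$$

We have $\langle|u-a|,|h|\rangle\le\|u\|^2/k\le4K$, so $|\langle g-a,h\rangle|\le4K+1$. Since $(g-a)a\ge0$, and by (5.5) applied to $\langle h,a\rangle\ge k/2-4K-1$,

$$\langle g-a,h-a\rangle\le4K+1,\qquad k^{1/2}/C\le\|a\|\le\|u\|\le Ck^{1/2}.\tag{5.8}$$

If $s(h)<k$, then $\|E_h\|\le k\|h^{(4k)}\|\le Ck^{3/2}$. Thus $\{[g]_{E_h}:g\in\mathcal G\}$ has a $(1/k)$-net $\mathcal M_k(h)$ with at most $k^{3w}$ elements. The measure

$$\mu_k:=\sum_{h:\,s(h)<k}\pi(h)\sum_{v\in\mathcal M_k(h)}\delta_v$$

has mass at most $k^{3w}$. Let $q_k(a)$ be the $\mu_k$-mass of the closed ball of radius $2/k$ around $a$. It is positive on the set $\mathcal A_k$ of all cores of regular alternatives with their $k$-partners.

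Divide $\mathcal A_k$ into classes according to the dyadic interval containing $q_k(a)$. Go through the classes in decreasing order. From each, add a maximal set of points that keeps all selected points more than $4/k$ apart. The resulting set $\mathcal D_k$ has two properties:

- $\sum_{b\in\mathcal D_k}q_k(b)\le k^{3w}$, because the balls are disjoint.
- Each $a\in\mathcal A_k$ is within $4/k$ of some $b\in\mathcal D_k$ with $q_k(b)\ge q_k(a)/2$.

For $b\in\mathcal D_k$ add to $\mathcal T$ the pair $(b/\|b\|,c_b)$, where

$$c_b:=\|b\|/2+x_b/\|b\|,\qquad x_b:=\log\frac{k^{3w+1}}{\alpha\,q_k(b)}>0 .$$

This pair is significant exactly when

$$q_k(b)\Lambda_b>k^{3w+1}/\alpha.\tag{5.9}$$

Since $c_b^2/2\ge x_b$, the new pairs have weight at most $\sum_k\alpha/k\le\alpha/2$. This completes the definition of $\mathcal T$.

*Step 4: Atoms that are not partners.* Fix a regular $g$. Write $L=L_0+\sum_kL_k$, where $L_k$ collects the $k$-partners of $g$. By (5.6), the event

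$$\Omega:=\{W(b)\le\|b\|^2/4\text{ for all }b\in\mathcal N\}$$

has probability at least $1-\alpha/2$. We bound $\mathbb E_g(L_01_\Omega)$.

Atoms with $\langle g,h\rangle\le m$ contribute at most $e^m$. Next suppose that $k/2<\langle g,h\rangle\le k$ and $s(h)\ge k$. With $b=b(h)$, inequality (5.7) gives

$$\mathbb E_g(\Lambda_h1_\Omega)\le e^{\|b\|^2/4}\,\mathbb E_g(\Lambda_he^{-W(b)})=\exp\big(\langle g,h\rangle-\langle h,b\rangle+\tfrac34\|b\|^2\big)\le e^{k+1-Kk/4}\le1 .$$

Finally, by (5.4) and Markov's inequality, the atoms violating the third condition for a $k$-partner have mass at most $e^{-2k}$. Those among them with $\langle g,h\rangle\le k$ contribute at most $e^{-k}$.

Altogether $\mathbb E_g(L_01_\Omega)\le e^m+2$, whence

$$\mathbb P_g(L_0\ge\lambda/2)\le C\ell\alpha^{3/4}.\tag{5.10}$$

*Step 5: Partners.* Fix $k$ such that $g$ has $k$-partners. Their cores equal $k\operatorname{sign}(u)\,\big|[h]_{|u|/k}\big|$. By (5.1), a $(1/k)$-net $a_1,\dots,a_N$ of these cores has

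$$N\le(2+k\|u\|)^w\le k^{2w}.$$

Divide the partners into cells $P_1,\dots,P_N$ according to the $a_i$ nearest to their core. Then $q_k(a_i)\ge\pi(P_i)>0$. Choose $b_i\in\mathcal D_k$ within $4/k$ of $a_i$ such that $q_k(b_i)\ge\pi(P_i)/2$.

If $h\in P_i$ has core $a$, then $\|b_i-a\|\le5/k$ and $|b_i-a|\le2G_{4k}$. So (5.5) and (5.8) give $\langle g-b_i,h-b_i\rangle\le4K+2$. Put

$$M_k:=\max_i\log\big(q_k(b_i)\Lambda_{b_i}\big),\qquad R_k:=\sum_i\sum_{h\in P_i}\frac{\pi(h)}{\pi(P_i)}\frac{\Lambda_h}{\Lambda_{b_i}} .$$

Then $L_k\le2R_ke^{M_k}$, and $\mathbb E_gR_k\le Ck^{2w}$ by (5.2). Consider the events

1. $R_k\le k^{2w+1}$;
2. $W(b_i)\le\|b_i\|\,((4w+2)\log k)^{1/2}$ for all $i$;
3. $|M_k-\ell|>(3w+4)\log k$.

The first two fail with probability at most $C/k$. For the third let $e=u/\|u\|$. By (5.8),

$$\langle e,b_i\rangle\ge\|a_i\|^2/\|u\|-4/k\ge k^{1/2}/C .$$

Given the noise orthogonal to $e$, the variable $M_k$ is therefore an increasing function of $W(e)$ with slope at least $k^{1/2}/C$. So the third event fails with probability at most $Ck^{-1/2}\log k$. Summed over $k$, all these failure probabilities are at most $CD(\alpha)$.

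Suppose now that all these events hold, that $L_0<\lambda/2$ and that $L\ge\lambda$. Then $L_k>\lambda/k$ for some $k$, which implies $M_k\ge\ell-(2w+4)\log k$. By the third event, $M_k>\ell+(3w+4)\log k$. According to (5.9), the pair $(\psi,c)$ of the maximizing $b_i$ is significant.

The second event and (5.5) give

$$k^{1/2}/C\le c\le\langle g,\psi\rangle+C(\log k)^{1/2}\le Ck^{1/2}.$$

Hence $\langle g,\psi\rangle\ge c-\log c$. Moreover,

$$\|\psi\,1\{\psi g\le0\}\|\le\|b_i-a_i\|/\|b_i\|\le Ck^{-3/2}\le1/c .$$

Thus $\mathcal T$ locates $g$. Together with (5.3) and (5.10) this proves the theorem. □

### 5.2 Two information inequalities

From now on a *prior* $\pi$ is a probability measure whose support is finite and has dimension at most $V$. Let $\theta\sim\pi$ and $Y_t=t\theta+B_t$, where $B$ is an independent standard Brownian motion on the span of the support. Then $t^{-1/2}Y_t$ is the relevant part of an observation with sample size $t$. The path on $[0,t]$ can be generated from $Y_t$ by randomization.

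The function

$$v_\pi(t):=\mathbb E\|\mathbb E(\theta\mid Y_t)-\mathbb E\theta\|^2$$

is nondecreasing. Let $\mathrm{KL}_\pi(t)$ be the Kullback–Leibler divergence of the mixture $\mathbb P_\pi$ from $\mathbb P_{\mathbb E\theta}$ at sample size $t$. The mutual information satisfies

$$I(\theta;Y_t)=\frac12\int_0^t\mathbb E\|\theta-\mathbb E(\theta\mid Y_s)\|^2\,ds\tag{5.11}$$

(Duncan 1970; Guo, Shamai and Verdú 2005). Therefore

$$\mathrm{KL}_\pi(t)=\frac t2\,\mathbb E\|\theta-\mathbb E\theta\|^2-I(\theta;Y_t)=\frac12\int_0^tv_\pi(s)\,ds.\tag{5.12}$$

*Side information* is a random variable $J$ with finitely many values that is conditionally independent of the path $Y$ given $\theta$. We write $\pi_J$ for the conditional law of $\theta$ given $J$. Define

$$\Phi_\pi(t):=\sup_J\Big(\frac t2\,\mathbb E\|\mathbb E(\theta\mid J)-\mathbb E\theta\|^2-I(\theta;J)\Big).$$

Up to sign and a linear term, this is the Lagrangian form of Shannon's rate–distortion function.

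**Lemma 5.1** *For every prior $\pi$, all $t>0$ and $0<\eta\le1$,*

$$\mathrm{KL}_\pi(t)\le\Phi_\pi\big((1+\eta)^3t\big)+C\eta^{-3}.$$

**Proof.** After shifting and rescaling, $\mathbb E\theta=0$ and $t=\rho^2:=1/(1+\eta)$. Let $Y$ have sample size one. With independent noise $W'$, the observation $Y'=\rho Y+(1-\rho^2)^{1/2}W'$ has sample size $t$. Let $L$ be its likelihood ratio of $\mathbb P_\pi$ to $\mathbb P_0$, so that $\mathrm{KL}_\pi(t)=\mathbb E_\pi\log L$.

For integers $j\ge j_0:=\lceil C_0\eta^{-3}\rceil$ put

$$R_j:=\mathbb P(\log L>j\mid Y),\qquad\phi_j:=1\{R_j\ge j^{-8/\eta}\}.$$

Since $\mathbb E_0R_j\le e^{-j}$, for large $C_0=C_0(V)$ the test $\phi_j$ has level at most

$$e^{-j}j^{8/\eta}\le\alpha_j:=j^{-2}e^{-j/(1+\eta)} .$$

We use Borell's (1982) reverse hypercontractive inequality in the following form. If $A$ has standard Gaussian measure $p$, then

$$\mathbb E\log\mathbb P\big(\rho W+(1-\rho^2)^{1/2}W'\in A\mid W\big)\ge(1-\rho^2)^{-1}\log p.$$

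Suppose that $g$ is an atom of $\pi$ with

$$\mathbb P_g(\log L>j)\ge j^{-2}.\tag{5.13}$$

Then $\mathbb E_g(-\log R_j)\le(4/\eta)\log j$, and Markov's inequality gives $\mathbb E_g\phi_j\ge1/2$.

Let $\mathcal T_j$ be the multiscale test of weight at most $\alpha_j$ which Theorem 2.1 assigns to $\phi_j$. For large $C_0$ the error bound in that theorem is less than $1/2$. So $\mathcal T_j$ contains a genuine pair $(\psi,c)$ for each $g$ satisfying (5.13). Here $c\ge j^{1/2}$, and hence, again for large $C_0$,

$$(1+\eta)\big(\langle g,c\psi\rangle-c^2/2\big)\ge(1+\eta)(c^2/2-c\log c)\ge c^2/2.\tag{5.14}$$

Let $j(g)$ be the largest $j\ge j_0$ satisfying (5.13), or $j_0$ if there is none. It is finite because $\log L$ has Gaussian tails. Summing tail probabilities gives $\mathbb E_g\log L\le j(g)+2$.

For each $g$ such that (5.13) holds at $j=j(g)$, select a genuine pair $(\psi,c)\in\mathcal T_j$. Let the measure $q$ give mass $e^{j/(1+\eta)-c^2/2}$ to $c\psi$ for each distinct selected triple $(j,\psi,c)$, and mass $1/2$ to zero. Its total mass is at most $1/2+\sum_{j\ge j_0}j^{-2}\le1$. Put

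$$F(g):=\log\sum_uq(u)\exp\big((1+\eta)(\langle g,u\rangle-\|u\|^2/2)\big).$$

Then $F\ge-\log 2$, and (5.14) gives $j(g)\le j_0+(1+\eta)(F(g)+\log2)$.

Given $\theta=g$, let $J$ take the value $u$ with probability proportional to the corresponding summand. Since $q$ has mass at most one,

$$\mathbb EF(\theta)\le(1+\eta)\,\mathbb E\big(\langle\theta,J\rangle-\|J\|^2/2\big)-I(\theta;J)\le\Phi_\pi(1+\eta).$$

Finally $(1+\eta)\Phi_\pi(1+\eta)\le\Phi_\pi((1+\eta)^2)$, because $I(\theta;J)\ge0$. □

**Lemma 5.2** *For every prior $\pi$, all $t\in[1/2,2]$ and $0\le G\in L^2$,*

$$\mathbb E\big\|[\theta-\mathbb E\theta]_G\big\|^2\le v_\pi(t)+C\log(2+\|G\|).$$

**Proof.** Let $\mathbb E\theta=0$, and let $Y$ be an observation with sample size $t$ on all of $L^2$. Put

$$F:=\max_u\big(t^{1/2}Y(u)-t\|u\|^2/2\big),$$

where $u$ runs through the truncations $[g]_G$ of the atoms of $\pi$. The choice $u=[\theta]_G$, the entropy inequality and (5.12) give

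$$\tfrac t2\,\mathbb E\|[\theta]_G\|^2\le\mathbb E_\pi F\le\mathrm{KL}_\pi(t)+\log\mathbb E_0e^F\le\tfrac t2\,v_\pi(t)+\log\mathbb E_0e^F .$$

By (5.1), the vectors $u$ can be divided into at most $(2+\|G\|)^{2w}$ cells of radius $1/(2+\|G\|)$. Bound $e^F$ by the sum of the exponentiated maxima over the cells. For a cell with center $u_0$, a Cameron–Martin shift bounds the expectation of its term by

$$\mathbb E\exp\Big(t^{1/2}\max_uW(u-u_0)\Big).$$

Dudley's entropy bound and (5.1) show that this maximum has mean at most $C$. Gaussian concentration then bounds the exponential moment by $C$. □

### 5.3 Reproducible side information

Let $Z$ be side information with conditional probabilities $p(z\mid\theta)$. Call it *$\delta$-reproducible at time $t$* if there are probabilities $\widehat p(z\mid Y)$, depending only on the path up to time $t$, such that

$$\mathbb E\sum_z\big|p(z\mid\theta)-\widehat p(z\mid Y)\big|\le\delta .$$

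Conditioning on $Z$ leaves the noise untouched, and yet for small $\delta$ the data can stand in for $Z$. This lets us use the same observation at arbitrarily many scales.

Decomposing a prior by conditioning is the idea behind stochastic localization; see El Alaoui and Montanari (2022). Reproducibility is related to the notion of Impagliazzo et al. (2022). The sampling device below is a variant of Broder's (1997) method for comparing sets.

**Lemma 5.3** *Let $\pi$ be a prior with $v_\pi(t)\le k$, where $t\in[1,2]$ and $\delta:=k^{-1/52}\le1/2$. Then there is side information $Z$ that is $C\delta$-reproducible at time $t$ and satisfies*

$$\mathbb E\,v_{\pi_Z}(t-\delta)\le C\delta k .$$

**Proof.** Let $\mathbb E\theta=0$ and write $v=v_\pi$.

*Step 1: A noise-free approximation of the posterior mean.* Divide $[t-\delta,t]$ into $\lceil\delta^{-6}\rceil$ equal intervals. One of them, $[t_0,t_1]$, satisfies $v(t_1)-v(t_0)\le\delta^6k$. Let $s$ be its midpoint. Its half-length is at least $\delta^7/4$.

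Lemma 5.1 with $\eta=k^{-1/4}$, together with (5.12), gives

$$\mathrm{KL}_\pi(s)\le\mathrm{KL}_\pi\big(s(1+\eta)^{-3}\big)+C\eta k\le\Phi_\pi(s)+C\delta^{13}k .$$

Choose $J$ attaining $\Phi_\pi(s)$ up to an error of one, and put $U(r):=\mathbb E\|\mathbb E(\theta\mid Y_r,J)\|^2$. This function is nondecreasing and at least $v$. By the choice of $J$,

$$I(\theta;J)\le\frac12\int_0^s(U(0)-v(r))\,dr+C\delta^{13}k .$$

On the other hand, data processing and (5.11), applied to $\pi$ and to $\pi_J$, yield

$$I(\theta;J)\ge I(J;Y_{t_1})=I(\theta;Y_{t_1})-I(\theta;Y_{t_1}\mid J)=\frac12\int_0^{t_1}(U(r)-v(r))\,dr.$$

Subtracting, we obtain

$$\int_0^s(U(r)-U(0))\,dr+\int_s^{t_1}(U(r)-v(r))\,dr\le C\delta^{13}k.$$

Both integrands are nonnegative. By monotonicity, $U(t_0)-U(0)$ and $U(t_0)-v(t_1)$ are at most $C\delta^6k$. Hence

$$\mathbb E\,v_{\pi_J}(t_0)=U(t_0)-U(0)\le C\delta^6k,\qquad U(t_0)-v(t_0)\le C\delta^6k.\tag{5.15}$$

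Let $a:=\mathbb E(\theta\mid J)$ and $\widehat a:=\mathbb E(\theta\mid Y_{t_0})$. The two differences in (5.15) are their mean squared distances from $\mathbb E(\theta\mid Y_{t_0},J)$. Therefore

$$\mathbb E\|a-\widehat a\|^2\le C\delta^6k,\qquad\mathbb E\|a\|^2+\mathbb E\|\widehat a\|^2\le Ck.\tag{5.16}$$

*Step 2: Sampling under the graph.* Give $\mathcal X\times(\mathbf R\setminus\{0\})$ the measure $\mu(dx,dy)=2|y|\,\nu(dx)\,dy$, and put

$$S(g):=\{(x,y):0<y<g(x)\ \text{ or }\ g(x)\le y<0\}.$$

This is the symmetric difference of the subgraph with a fixed set. So the sets $S(g)$ of the atoms of $\pi$ have Vapnik–Chervonenkis dimension at most $V$. Integration over $y$ shows that $\mu(S(g))=\|g\|^2$ and

$$\|g-h\|^2/2\le\mu\big(S(g)\triangle S(h)\big)\le\|g-h\|\,(\|g\|+\|h\|),\tag{5.17}$$

$$\mu\big(S(u)\cap(S(g)\triangle S(h))\big)\le2\|u\|\,\big\|[g-h]_{|u|}\big\|.\tag{5.18}$$

Let $\Xi$ be a Poisson process with intensity $\tau\mu$, where $\tau:=1/(\delta^2k)$, independent of $(\theta,Y,J)$. Let $Z_0$ and $\widehat Z_0$ be its restrictions to $S(a)$ and $S(\widehat a)$. Given $J$, the sample $Z_0$ is independent of $(\theta,Y)$, whereas $\widehat Z_0$ is a randomized function of $Y_{t_0}$. By (5.16) and (5.17),

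$$\mathbb P(Z_0\ne\widehat Z_0)\le\tau\,\mathbb E\,\mu\big(S(a)\triangle S(\widehat a)\big)\le C\tau\delta^3k=C\delta.\tag{5.19}$$

*Step 3: The sample nearly determines $a$.* Let $J'$ be a conditionally independent copy of $J$ given $Z_0$, and let $a'$ be the mean of $\pi_{J'}$. Given $(J,Z_0,J')$, draw $\theta'$ from $\pi_{J'}$. By (5.17) and symmetry,

$$\mathbb E\|a-\mathbb E(a\mid Z_0)\|^2=\tfrac12\,\mathbb E\|a-a'\|^2\le2\,\mathbb E\,\mu\big(S(a)\setminus S(a')\big).\tag{5.20}$$

Let $u$ be $a$ or $a'$. Conditionally on $(J,J')$, apply Lemma 5.2 to $\pi_{J'}$ at time $t_0$ with $G=|u|$. In view of (5.15) and (5.16), this gives

$$\mathbb E\big\|[\theta'-a']_{|u|}\big\|^2\le C\delta^6k+C\log k\le C\delta^6k.$$

So (5.18) and the Cauchy–Schwarz inequality yield

$$\mathbb E\,\mu\big(S(u)\cap(S(\theta')\triangle S(a'))\big)\le C\delta^3k\qquad\text{for }u\in\{a,a'\}.\tag{5.21}$$

Let $N(h)$ count the points of $Z_0$ outside $S(h)$. Given $(J',\theta')$, the sample $Z_0$ is Poisson on $S(a')$. Hence (5.21) with $u=a'$ gives $\mathbb EN(\theta')\le C\tau\delta^3k$.

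Given $J$, the same sample is Poisson on $S(a)$. For $j$ independent points and a class of sets of dimension at most $V$, the expected uniform deviation of the counts from their means is at most $Cj^{1/2}$ (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1). Conditioning on the number of points, whose mean and variance are $\tau\|a\|^2$, we obtain

$$\mathbb E\max_h\big|N(h)-\tau\mu(S(a)\setminus S(h))\big|\le C\tau^{1/2}\,\mathbb E\|a\|\le C(\tau k)^{1/2},$$

where $h$ runs through the atoms of $\pi$. Taking $h=\theta'$ shows that

$$\mathbb E\,\mu\big(S(a)\setminus S(\theta')\big)\le C\delta^3k+C(k/\tau)^{1/2}\le C\delta k .$$

Together with (5.21) for $u=a$, this bounds (5.20) by $C\delta k$.

*Step 4: Conclusion.* Round the bounded, finite-dimensional vector $\mathbb E(a\mid Z_0)$ to a fine finite grid, and call the result $Z$. Then $\mathbb E\|a-\mathbb E(a\mid Z)\|^2\le C\delta k$. Applying the same map to $\widehat Z_0$ and using (5.19), we see that $Z$ is $C\delta$-reproducible.

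Since $Z$ is independent of $(\theta,Y)$ given $J$,

$$\begin{aligned}\mathbb E\,v_{\pi_Z}(t_0)&=\mathbb E\|\mathbb E(\theta\mid Y_{t_0},Z)\|^2-\mathbb E\|\mathbb E(a\mid Z)\|^2\\&\le U(t_0)-U(0)+\mathbb E\|a-\mathbb E(a\mid Z)\|^2\ \le\ C\delta k.\end{aligned}$$

As $t-\delta\le t_0$, the lemma follows. □

**Theorem 5.4** *For every finitely supported prior $\pi$ on a family of dimension at most $V$ and every $\epsilon\in\,]0,1]$, there is side information $Z$ that is $\epsilon$-reproducible at time $1+\epsilon$ and satisfies*

$$\mathbb P\big(v_{\pi_Z}(1)>C\epsilon^{-52}\big)\le\epsilon .$$

**Proof.** Reproducibility errors add under composition. Let $Z$ have kernels $p,\widehat p$, and for each value $z$ let $p_z,\widehat p_z$ be the kernels of further side information for the prior $\pi_z$. Then

$$\sum_{z,z'}\big|p(z\mid\theta)p_z(z'\mid\theta)-\widehat p(z\mid Y)\widehat p_z(z'\mid Y)\big|\le\sum_z|p-\widehat p|+\sum_zp(z\mid\theta)\sum_{z'}|p_z-\widehat p_z| .$$

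The expectation of the last term is the average of the errors under the priors $\pi_z$.

For $k_0\ge2^{52}$ put $k_i=2^ik_0$, $\delta_i=k_i^{-1/52}$ and $\sigma_i=\delta_1+\dots+\delta_i$. Let $C_1\ge1$ be at least twice the constant of Lemma 5.3. Choose $k_0=C\epsilon^{-52}$ so large that $C_1\sigma_i\le\epsilon$ for all $i$.

We claim that if $v_\pi(1+\sigma_i)\le k_i$, then some $Z$ is $C_1\sigma_i$-reproducible at time $1+\sigma_i$ and has $\mathbb P(v_{\pi_Z}(1)>k_0)\le C_1\sigma_i$.

For $i=0$ take $Z$ constant. For $i\ge1$, Lemma 5.3 and Markov's inequality give $C_1\delta_i$-reproducible side information $Z'$ with

$$\mathbb P\big(v_{\pi_{Z'}}(1+\sigma_{i-1})>k_{i-1}\big)\le C_1\delta_i .$$

For values of $Z'$ outside this exceptional event, append the side information supplied by the induction hypothesis. For the other values append a constant. This proves the claim.

Since $v_\pi\le\mathbb E\|\theta\|^2<\infty$, the premise of the claim holds for large $i$. □

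### 5.4 Minimax optimality

**Proof of Theorem 3.1.** Rescale so that $n=1$, and put $\ell=\log(1/\alpha)$. Consider split tests with $n_1=1+\epsilon/2$, $n_2=\epsilon/2$ and $r=\ell^{1/2}/4$. All of them have level at most $\alpha^{\epsilon/64}$.

Let $k_0=C(\epsilon/4)^{-52}$ be the bound of Theorem 5.4 with $\epsilon/4$ in place of $\epsilon$. With a suitable constant, the assumption on $\alpha$ ensures that

$$\ell\ge128(k_0+1)/\epsilon\qquad\text{and}\qquad\alpha^{\epsilon/64}\le\epsilon/8 .$$

Fix a prior $\pi$ on $\mathcal G$, and take $Z$ from that theorem. Call a value $z$ *good* if $v_{\pi_z}(1)\le k_0$, and let $a_z$ be the mean of $\pi_z$.

Let $z$ be good and $f\in\mathcal H_o$. By (5.12), the divergence of $\mathbb P_{\pi_z}$ from $\mathbb P_f$ at sample size one is

$$\mathrm{KL}_{\pi_z}(1)+\|a_z-f\|^2/2\le(k_0+\|a_z-f\|^2)/2 .$$

Data processing with the test $\phi_f$ shows that this divergence is at least $\ell/2-\log2$. Thus

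$$\operatorname{dist}(a_z,\mathcal H_o)^2\ge\ell-k_0-2\ge9r^2.$$

Since $\mathcal H_o$ is convex, there is a unit vector $\psi_z$ with

$$\langle a_z,\psi_z\rangle\ge\sup_{f\in\mathcal H_o}\langle f,\psi_z\rangle+3r .$$

Let $\sigma^2$ be the variance of $\langle\theta,\psi_z\rangle$ under $\pi_z$. Comparison with the best linear predictor gives

$$k_0\ge v_{\pi_z}(1)\ge\sigma^4/(1+\sigma^2)\ge\sigma^2-1.$$

By Chebyshev's inequality,

$$\pi_z\{\langle\theta-a_z,\psi_z\rangle<-r\}\le16(k_0+1)/\ell\le\epsilon/8.$$

Outside this event, the rule (3.1) with direction $\psi_z$ rejects with probability at least $1-\alpha^{\epsilon/64}\ge1-\epsilon/8$.

For the remaining $z$ choose $\psi_z$ arbitrarily. Our split test draws $\widehat Z$ from $\widehat p(\cdot\mid Y)$, using the first part of the data, and takes $\widehat\psi=\psi_{\widehat Z}$. Replacing $Z$ by $\widehat Z$ changes the average power by at most $\epsilon/4$, and $Z$ fails to be good with probability at most $\epsilon/4$. So the $\pi$-average power is at least $1-3\epsilon/4$.

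Now let $\mathcal G'\subset\mathcal G$ be finite. The power vectors on $\mathcal G'$ of our split tests form a convex set, because the choice of $\widehat\psi$ may be randomized. By the minimax theorem, one of these tests has power at least $1-7\epsilon/8$ throughout $\mathcal G'$.

If $\mathcal G$ is totally bounded, choose $\mathcal G'$ such that every $\mathbb P_g$, $g\in\mathcal G$, is within total variation distance $\epsilon/8$ of some $\mathbb P_{g'}$, $g'\in\mathcal G'$. This gives the required split test.

In general, the set of all tests is weak* compact in $L^\infty(\mathbb P_0)$. Each condition $\mathbb E_f\phi\le\alpha^{\epsilon/64}$ or $\mathbb E_g\phi\ge1-\epsilon$ defines a closed subset. We have shown that any finitely many of these subsets intersect, so all of them do. □

**Proof of Theorem 3.2.** (a) Choose $\alpha_n>\kappa(n;\mathcal H_n,\mathcal G_n)$ with $\alpha_n\to0$, and let $n$ be large. For $f\in\mathcal H_n$ take a cover whose sum in (1.1) is at most $\alpha_n$. Let $u_j$ be the projection of $f$ onto the closed convex hull of the $j$-th set, and put

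$$\psi_j=\frac{u_j-f}{\|u_j-f\|},\qquad c_j=n^{1/2}\|u_j-f\| .$$

Then $n^{1/2}\langle g-f,\psi_j\rangle\ge c_j$ for all $g$ in the $j$-th set. Let $\phi_f$ reject if $Y(\psi_j)-n^{1/2}\langle f,\psi_j\rangle>c_j$ for some $j$. It has level at most $\alpha_n$ at $f$ and power at least $1/2$ on $\mathcal G_n$. Apply Theorem 3.1 with $\epsilon_n=(C/\log(1/\alpha_n))^{1/53}\to0$.

(b) Let the tests have levels at most $\alpha_n\to0$, where $\alpha_n>0$, and power at least $\gamma>0$. For $f\in\mathcal H_n$ apply Theorem 2.1 to $n^{1/2}(\mathcal G_n-f)$. As soon as $CD(\alpha_n)<\gamma$, the resulting family $\{(\psi_j,c_j)\}$ contains a genuine pair for every alternative. Hence the sets

$$\mathcal G_{n,j}:=\{g\in\mathcal G_n:n^{1/2}\langle g-f,\psi_j\rangle\ge c_j-\log c_j\}$$

cover $\mathcal G_n$. All $c_j$ are at least $(2\log(1/\alpha_n))^{1/2}$. For fixed $t>1$ and all large $n$, uniformly in $f$ and $j$, it follows that

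$$tn\operatorname{dist}(f,\operatorname{conv}\mathcal G_{n,j})^2\ge t(c_j-\log c_j)^2\ge c_j^2 .$$

Thus $\kappa(tn;\mathcal H_n,\mathcal G_n)\le\alpha_n$. □
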